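\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{cite}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\sh}{\mathsf{S}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Range}{Range}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\Expect}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title{Layerwise Subspace Newton Steps: Tight Bounds on the Number of Hessian-Vector Products at Large Depth}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the cost of the search direction of AdaSub, which takes a separate Newton step in an $m$-dimensional subspace for each layer of a network. For positive definite Hessians with known spectral bounds of ratio $\kappa$, we give a randomized algorithm that computes this direction to relative accuracy $\epsilon$ in the energy norm with $O(\sqrt{\kappa\min(m,\kappa)}/\epsilon^2)$ Hessian-vector products, whatever the depth. We prove a matching lower bound for all adaptive randomized algorithms, provided that $\kappa\ge4$, $\epsilon$ is below an absolute constant, and the depth exceeds a fixed polynomial in $\kappa/\epsilon$. In this regime, the worst-case cost of the layerwise direction exceeds that of the full Newton direction, and black-box access to the derivatives of individual layers saves at most a constant factor. Under the corresponding conditions, we also show that estimating the diagonal of a positive definite matrix to relative error $\epsilon$ takes $\Theta(\sqrt\kappa/\epsilon^2)$ matrix-vector products.
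\end{abstract}

\section{Introduction}

Second-order methods for neural networks (NNs) rely on the fact that a Hessian-vector product costs about as much as a gradient \cite{pearlmutter}. AdaSub, due to Galv\~ao da Mata and Andersen \cite{adasub}, uses $m$ such products to take a Newton step in the span of the last $m$ stochastic gradients. For deep NNs, its authors propose to lower the cost by discarding the Hessian blocks that couple different layers. Each of the $p$ layers then takes a step in its own subspace.

Discarding blocks is not free, because automatic differentiation returns their contributions added together. The direct way to separate them treats one layer at a time and uses $mp$ products. This paper asks how far that count can be reduced.

Earlier work mostly concerns the diagonal. Martens, Sutskever, and Swersky \cite{martens} showed that computing the exact Hessian diagonal is hard for bounded-depth arithmetic circuits, and they estimated it by sampling from a factor of the Hessian. The random-sign estimator \cite{bekas} attains relative error $\epsilon$ with $O(\kappa/\epsilon^2)$ products, where $\kappa$ is the condition number \cite{baston,dharangutte}. Sampling from a polynomial approximation to the matrix square root, the ``square-root trick'' of \cite[\S17.2]{epperly}, reduces this to $\sqrt\kappa/\epsilon^2$ up to logarithms. The closest lower bound is that of Amsel et al.\ \cite{amsel}, which is tight for recovering a prescribed sparsity pattern when the error is measured against the entries outside the pattern. Their hard instance has diagonal and off-diagonal parts of comparable norm, so for the relative error of the diagonal it gives $\Omega(1/\epsilon^2)$, with no growth in $\kappa$. Lower bounds that grow with $\kappa$ are known for other tasks, such as Gaussian sampling \cite{chewi} and linear systems \cite{derezinski}.

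Our results are stated in terms of
\begin{equation}\label{e-Q}
Q=\frac{\sqrt{\kappa\min(m,\kappa)}}{\epsilon^2}.
\end{equation}
For positive definite Hessians with known spectral bounds, we make the following contributions:
\begin{enumerate}
\item We compute the layerwise direction to relative accuracy $\epsilon$ in the energy norm with $O(Q)$ products, independently of the depth.
\item We prove that every adaptive randomized algorithm needs $\Omega(Q)$ products when $\kappa\ge4$, $\epsilon$ is small, and $p\ge(\kappa/\epsilon)^{C}$ for an absolute constant $C$. By comparison, conjugate gradients approximate the full Newton direction with $O(\sqrt\kappa\log(1/\epsilon))$ products.
\item In the same regime, we obtain the complexity $\Theta(\sqrt\kappa/\epsilon^2)$ for estimating the diagonal of a matrix of order $p$.
\item In the same regime, we show that the complexity is $\Theta(pQ)$ when the layers are arbitrary smooth maps and the unit of cost is a derivative query to a single layer.
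\end{enumerate}

\section{Layerwise Subspace Minimization}

Consider one iteration of AdaSub, with gradient $g=(g_1,\ldots,g_p)$ and Hessian $H$. For a partitioned matrix $H$, we write $H_l$ for its $l$th diagonal block and $\hat H$ for its block-diagonal part. Layer $l$ has a given matrix $V_l$ with at most $m$ orthonormal columns, and $g_l\in\Range(V_l)$. If the eigenvalues of $H$ are at least the regularization threshold of \cite[Algorithm~1]{adasub}, then the update is $w\gets w-\eta s$, where
\begin{equation}\label{e-step}
s_l=V_l(V_l^TH_lV_l)^{-1}V_l^Tg_l,\qquad l=1,\ldots,p.
\end{equation}
With $\|x\|_H^2=x^THx$, we call $\tilde s$ \emph{$\epsilon$-accurate} if
\[
\|\tilde s-s\|_{\hat H}\le\epsilon\|s\|_{\hat H}.
\]
For a direction within the given subspaces, this means that it achieves at least a fraction $1-\epsilon^2$ of the best decrease in the block-diagonal quadratic model.

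Throughout, $c$ and $C$ denote positive absolute constants that may change between occurrences. Numbered constants are fixed. An unmarked matrix norm is the spectral norm.

\subsection{Splitting the Hessian}

Suppose that $I\preceq H\preceq\kappa I$, and let
\[
V=\diag(V_1,\ldots,V_p),\quad M=V^THV,\quad u=V^Tg.
\]
Then $s=Vz^\star$ with $z^\star=\hat M^{-1}u$, and a product with $M$ costs one product with $H$. Random signs work well for a well-conditioned matrix, and Gaussian sampling works well for a matrix with an accessible factor. We split $M$ exactly into one matrix of each kind.

Let $\gamma=2\min(m,\kappa)$. If $m<\kappa$, set $d=2\lceil\sqrt{\kappa/m}\,\rceil$ and
\[
h(t)=1+\frac{\kappa}{2d^2}\left(1-T_d\Big(1-\frac{2(t-1)}{\kappa}\Big)\right),
\]
where $T_d$ is the Chebyshev polynomial of degree $d$. On $[1,\kappa]$, we have $1\le h\le1+\kappa/d^2\le\gamma$. Moreover, $T_d(y)\ge1+d^2(y-1)$ for all real $y$. This follows from $|T_d'|\le d^2$ on $[-1,1]$, from convexity for $y\ge1$, and from $T_d\ge1$ for $y\le-1$. Hence $t-h(t)$ is nonnegative on $\reals$, so it equals $h_1^2+h_2^2$ for real polynomials of degree at most $d/2$. With $X=h(M)$ and $Y=h_1(M)^2+h_2(M)^2$, we obtain
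\begin{equation}\label{e-split}
M=X+Y,\qquad I\preceq X\preceq\gamma I,\qquad Y\succeq0.
\end{equation}
A product with $X$ costs $d$ products with $H$. So does a sample from $\mathcal N(0,Y)$, which is obtained by applying $h_1(M)$ and $h_2(M)$ to independent standard Gaussian vectors and adding the results. If $m\ge\kappa$, we take $X=M$, $Y=0$, and $d=1$.

\subsection{Computing the Direction}

Algorithm~\ref{alg} estimates $\hat Y$ by sampling and then runs a stochastic proximal gradient method that accesses $\hat X$ through random signs. When $p$ is large, some blocks of $\hat Y$ may be estimated poorly. The convex constraint $z\in\mathcal Z$ limits the error in those layers.

\begin{algorithm}[h]
\caption{Layerwise direction by Hessian splitting}\label{alg}
\begin{algorithmic}
\Require splitting \eqref{e-split}, vector $u$, integer $N$
\State Draw independent $y_1,\ldots,y_N\sim\mathcal N(0,Y)$
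\State $\bar Y\gets$ block-diagonal part of $N^{-1}\sum_i y_iy_i^T$
\State $\mathcal Z\gets\{z: z_l^T\bar Y_lz_l\le u_l^Tz_l\text{ for all }l\}$
\State Set $z^0=0$ and $\beta_t=16\gamma+t/2$
\For{$t=0$ to $N-1$}
\State Draw $S=\diag(\pm I,\ldots,\pm I)$ uniformly
\State $v\gets SXSz^t-u$
\State Let $z^{t+1}$ minimize, over $z\in\mathcal Z$,
\Statex \qquad\qquad $\frac12z^T\bar Yz+v^Tz+\frac{\beta_t}{2}\|z-z^t\|^2$
\EndFor
\State $z\gets\sum_{t=0}^{N-1}\beta_{t-1}z^{t+1}\big/\sum_{t=0}^{N-1}\beta_{t-1}$
\State \Return $\tilde s=Vz$
\end{algorithmic}
\end{algorithm}

\section{Analysis}

We work in exact arithmetic under the following assumptions.

\begin{assumption}\label{a-spec}
The Hessian satisfies $\mu I\preceq H\preceq LI$ for known $L\ge\mu>0$. We rescale so that $\mu=1$ and $L=\kappa$.
\end{assumption}

\begin{assumption}\label{a-oracle}
An algorithm is given $g$ and $V$, and it accesses $H$ only through products $Hv$. It may be randomized and adaptive. Its cost is its worst-case number of products.
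\end{assumption}

The first assumption is also made on the stochastic Hessians in \cite{adasub}. We will use the following facts about random matrices.

Let $\Omega$ be the average of $yy^T$ over $N\ge Cm$ independent standard Gaussian vectors $y$ of dimension at most $m$. Then $\Expect\|\Omega-I\|^4\le C(m/N)^2$ \cite[Thm.~4.6.1]{vershynin} and $\Expect\|\Omega^{-1}\|^4\le C$ \cite[Prop.~10.4]{hmt}, and hence
\begin{equation}\label{e-wishart}
\Expect\|\Omega^{-1}-I\|^2\le Cm/N.
\end{equation}

A matrix $W$ from the Gaussian orthogonal ensemble (GOE) of order $n$ is symmetric with density proportional to $\exp(-\frac n4\tr W^2)$. Each moment of $\|W\|$ is bounded uniformly in $n$ \cite[\S4.4]{vershynin}. Let $\sigma$ be the semicircle law on $[-2,2]$, and let $t_j$ be its $j/n$ quantile. By \cite[Thm.~2.2]{eyy}, with probability at least $1-C/n$, the ordered eigenvalues of $W$ satisfy
\begin{equation}\label{e-rigid}
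\max_j|\lambda_j-t_j|\le n^{-1/2}.
\end{equation}

\subsection{Upper Bound}

\begin{theorem}\label{t-upper}
Let Assumptions~\ref{a-spec}--\ref{a-oracle} hold, and let $\epsilon\in(0,1)$. Algorithm~\ref{alg} with $N=\lceil C\gamma/\epsilon^2\rceil$ uses $O(Q)$ products and returns an $\epsilon$-accurate direction with probability at least $2/3$.
\end{theorem}

\begin{proof}
The cost is at most $2dN=O(Q)$. We first condition on $\bar Y$ and use a standard weighted-averaging argument. Let $Z=\hat X+\bar Y$ and $\bar z=Z^{-1}u$, and note that $\bar z\in\mathcal Z$. Put $x_t=z^t-\bar z$ and $\Delta_t=\|x_t\|_Z^2$. Given $z^t$, the noise $\nu_t=(SXS-\hat X)z^t$ has mean zero, and
\[
\Expect\|\nu_t\|^2\le\Expect\|XSz^t\|^2\le\gamma\|z^t\|_{\hat X}^2\le2\gamma(\Delta_t+\Delta_0).
\]
The optimality condition for $z^{t+1}$, tested at $\bar z$, is
\[
\big(\bar Yx_{t+1}+\hat Xx_t+\nu_t+\beta_t(x_{t+1}-x_t)\big)^Tx_{t+1}\le0.
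\]
Polarization, $I\preceq\hat X\preceq\gamma I$, and Young's inequality give
\begin{align*}
\Delta_{t+1}\le{}&(\beta_t-1)\|x_t\|^2-\beta_t\|x_{t+1}\|^2\\
&-2\nu_t^Tx_t+\|\nu_t\|^2/(\beta_t-\gamma).
\end{align*}
Since $\beta_t-1=\beta_{t-2}$ and $\beta_{t-1}\le2(\beta_t-\gamma)$, it follows that
\begin{align*}
\beta_{t-1}\Expect\Delta_{t+1}\le{}&\beta_{t-1}\beta_{t-2}\Expect\|x_t\|^2-\beta_t\beta_{t-1}\Expect\|x_{t+1}\|^2\\
&+4\gamma(\Expect\Delta_t+\Delta_0).
\end{align*}
We sum over $t$ and use $\beta_{t-1}\ge8\gamma$ to absorb the terms $4\gamma\Expect\Delta_t$ with $t\ge1$. As $\|x_0\|^2\le\Delta_0$, this yields $\sum_t\beta_{t-1}\Expect\Delta_{t+1}\le C(\gamma^2+\gamma N)\Delta_0$. The weights sum to at least $N^2/4$, so convexity gives
\begin{equation}\label{e-inner}
\Expect\big[\,\|z-\bar z\|_Z^2\,\big|\,\bar Y\,\big]\le C(\gamma/N)\|\bar z\|_Z^2.
\end{equation}

Next, write $\bar Y_l=Y_l^{1/2}\Omega_lY_l^{1/2}$ with $\Omega_l$ as in \eqref{e-wishart}, or with $\Omega_l=I$ if $m\ge\kappa$. Let $\delta_l=\|\Omega_l^{-1}-I\|$ and $a_l=\|z_l^\star\|_{M_l}$. Then $Y_l\preceq(1+\delta_l)\bar Y_l$ and
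\[
(1-\delta_l)M_l^{-1}\preceq Z_l^{-1}\preceq(1+\delta_l)M_l^{-1}.
\]
Consequently,
\begin{equation}\label{e-bias}
\|\bar z_l-z^\star_l\|_{M_l}\le\delta_la_l,\qquad
\|\bar z_l\|_{Z_l}^2\le(1+\delta_l)a_l^2.
\end{equation}
We claim that
\begin{equation}\label{e-convert}
\|z_l-z_l^\star\|_{M_l}\le\sqrt2\,\|z_l-\bar z_l\|_{Z_l}+5\delta_la_l.
\end{equation}
If $\delta_l\le1$, this follows from $M_l\preceq2Z_l$. If $\delta_l>1$, we use $z\in\mathcal Z$ to get
\[
\|z_l\|_{M_l}^2\le\|z_l\|_{X_l}^2+(1+\delta_l)u_l^Tz_l.
\]
Since $X_l\preceq M_l$ and $u_l^Tz_l\le a_l\|z_l\|_{M_l}$, we find that
\begin{align*}
\|z_l\|_{M_l}&\le\|z_l\|_{X_l}+(1+\delta_l)a_l\\
&\le\|z_l-\bar z_l\|_{Z_l}+2(1+\delta_l)a_l,
\end{align*}
which again implies \eqref{e-convert}. Squaring \eqref{e-convert}, summing over $l$, and applying \eqref{e-wishart}, \eqref{e-inner}, and \eqref{e-bias}, we obtain
\[
\Expect\|\tilde s-s\|_{\hat H}^2\le C(\gamma/N)\|s\|_{\hat H}^2.
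\]
Markov's inequality completes the proof.
\end{proof}

\subsection{A Hard Distribution}

We will hide a small block-diagonal matrix behind the resolvent of a GOE matrix near its spectral edge. Fix $\tau\in(0,1]$, and define $\omega\in(1/3,1)$ by $\omega+1/\omega=2+\tau$. For a GOE matrix $W$ of order $n$, let
\[
b(t)=2+\tau-t,\qquad B=b(W),\qquad A=B^{-1}.
\]
The Jacobian of inversion on symmetric matrices is $|\det A|^{-(n+1)}$, so $A$ has the density
\[
\varrho(A)\propto|\det A|^{-(n+1)}\exp\big(-\tfrac n4\tr((2+\tau)I-A^{-1})^2\big).
\]
This density extends smoothly by zero to singular matrices, because the Gaussian factor dominates every power of $\|B\|$. Differentiation gives
\begin{equation}\label{e-score}
\nabla\log\varrho(A)=-\tfrac n2\,\Xi,\qquad\Xi=\xi(W)+\tfrac2nB,
\end{equation}
where $\xi(t)=t\,b(t)^2+2b(t)$. Our aim is to show that a few products with $A$ reveal little about the diagonal blocks of $\Xi$.

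We begin with a model of the limit $n\to\infty$. Vectors become functions in $L^2(\sigma;\reals^q)$, a product with $A$ becomes division by $b$, and a new starting direction becomes a constant coordinate vector $e_k$. Set $\cK_0=\{0\}$ and, for $k=1,\ldots,q$,
\begin{equation}\label{e-flag}
\begin{aligned}
\cK_k'&=\cK_{k-1}+\Span(e_k),\\
\cK_k&=\cK_k'+\Span(\varphi_k/b),
\end{aligned}
\end{equation}
where the query $\varphi_k\in\cK_k'$ is arbitrary.

\begin{lemma}\label{l-model}
We have $\xi e_k\perp\cK_k'$. Every unit vector $\psi\in\cK_k$ orthogonal to $\cK_k'$ satisfies
\[
\langle\psi,\xi\psi\rangle=0,\qquad\|\xi\psi\|^2\le C\sqrt\tau.
\]
\end{lemma}

\begin{proof}
With $\theta=\omega+1/\omega$, we have
\begin{equation}\label{e-xi}
\xi(t)=t^3-2\theta t^2+(\theta^2-2)t+2\theta.
\end{equation}
The first three moments of $\sigma$ are $0,1,0$, so $\int\xi\,d\sigma=0$. Functions in $\cK_{k-1}$ use only the first $k-1$ coordinates, and the first claim follows.

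Let $\sh$ be the isometry that, in each coordinate, maps the $j$th orthonormal polynomial of $\sigma$ to the $(j+1)$st. By the Chebyshev recurrence, multiplication by $t$ equals $\sh+\sh^*$. The operator $I-\sh\sh^*$ is the projection onto constants, and
\begin{equation}\label{e-factor}
b=\omega^{-1}(I-\omega\sh^*)(I-\omega\sh).
\end{equation}
We show by induction that the spaces \eqref{e-flag} are invariant under $\sh^*$. If $\cK_{k-1}$ is invariant, then so is $\cK_k'$, since $\sh^*e_k=0$. By \eqref{e-factor} and the Neumann series,
\[
(I-\omega\sh)(\varphi_k/b)=\omega(I-\omega\sh^*)^{-1}\varphi_k\in\cK_k'.
\]
Applying $\sh^*$ gives $(\sh^*-\omega I)(\varphi_k/b)\in\cK_k'$. Thus $(\sh^*-\omega I)\cK_k\subseteq\cK_k'$, which completes the induction.

It follows that $(\sh^*)^j\psi-\omega^j\psi\in\cK_k'$, and hence
\begin{equation}\label{e-corr}
\langle\psi,\sh^j\psi\rangle=\omega^j,\qquad j\ge0.
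\end{equation}
In particular, $\|(I-\omega\sh)\psi\|^2=1-\omega^2\le2\sqrt\tau$, because $(1-\omega)^2=\omega\tau$. The norm bound now follows from \eqref{e-factor} and $|\xi|\le Cb$ on $[-2,2]$.

Finally, $\psi$ is orthogonal to all constants, so $\sh\sh^*\psi=\psi$. Using \eqref{e-corr}, we find that $\langle\psi,t^j\psi\rangle$ equals $2\omega$, $2\omega^2+2$, and $2\omega^3+6\omega$ for $j=1,2,3$. Substitution into \eqref{e-xi} gives $\langle\psi,\xi\psi\rangle=0$.
\end{proof}

To transfer this result to finite $n$, let $\cP=\Span\{b^j:-q\le j\le3\}$. Let $\Lambda$ be the diagonal matrix of eigenvalues of $W$, and let $\zeta_1,\ldots,\zeta_q\in\reals^n$ be standard Gaussian vectors, independent of each other and of $\Lambda$. Define
\[
\Phi\varphi=n^{-1/2}\sum_{i=1}^q\varphi^{(i)}(\Lambda)\zeta_i,\qquad\varphi\in\cP^q,
\]
where $\varphi^{(i)}$ is the $i$th coordinate of $\varphi$. We will assume that
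\begin{equation}\label{e-n}
n\ge(2q/\tau)^{C_0}
\end{equation}
for a sufficiently large absolute constant $C_0$.

\begin{lemma}\label{l-iso}
Under \eqref{e-n}, with probability at least $1-n^{-1/5}$, we have $\|W\|\le3$ and, for all $\varphi,\psi\in\cP^q$,
\[
|\langle\Phi\varphi,\Phi\psi\rangle-\langle\varphi,\psi\rangle|\le n^{-1/5}\|\varphi\|\|\psi\|.
\]
\end{lemma}

\begin{proof}
Write a unit vector $\phi\in\cP$ as $b^3F(1/b)$, where $F$ is a polynomial of degree at most $\ell=q+3$. Let $J=[1/(4+\tau),1/\tau]$ and $F_*=\max_J|F|$. Markov's polynomial inequality gives $|F'|\le2\ell^2F_*/|J|$ on $J$. Hence $|F|\ge F_*/2$ on a subinterval of length $|J|/(4\ell^2)$. Its preimage under $1/b$ has length at least $c\tau^2/\ell^2$, and therefore $\sigma$-measure at least $c\tau^3/\ell^3$. Since $b\ge\tau$ on $[-2,2]$, we get $F_*^2\le C\ell^3/\tau^9$.

Extending $J$ by $|J|/\ell^2$ at both ends increases the maxima of $|F|$ and $|F'|$ by a factor of at most $T_\ell(1+2/\ell^2)\le e^2$. By \eqref{e-n}, the extended interval contains $1/b(t)$ whenever $|t|\le2+n^{-1/2}$. For such $t$, both $|\phi|$ and $|\phi'|$ are thus bounded by $E=(2q/\tau)^C$, with $C$ independent of $C_0$.

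Take an orthonormal basis $\{\phi_j\}$ of $\cP$. The Gram matrix of the vectors $\Phi(\phi_je_i)$ has order $q(q+4)$ and entries
\[
n^{-1}\zeta_i^T(\phi_j\phi_{j'})(\Lambda)\zeta_{i'}.
\]
Given $\Lambda$ satisfying \eqref{e-rigid}, each entry has variance at most $2E^4/n$, and its mean is within $CE^2n^{-1/2}$ of the corresponding entry of $I$. By Chebyshev's inequality, all entries are within $n^{-1/4}$ of those of $I$, except with probability $Cq^4E^4n^{-1/2}$. The spectral error is then at most $Cq^2n^{-1/4}$, and \eqref{e-n} gives the result.
\end{proof}

Let $r$ divide $n$, and let $\cD$ be the space of symmetric block-diagonal matrices of order $n$ with blocks of order $r$. For matrices of order $n$, a hat now refers to this partition. The next proof represents adaptive queries by Gaussian starting vectors, an idea taken from the block Krylov reduction in \cite{chewi}. That reduction enlarges the space to dimension of order $q^2$. Here, Lemma~\ref{l-model} lets us account for each query separately.

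\begin{lemma}\label{l-key}
Suppose that \eqref{e-n} holds. If a deterministic algorithm makes $q$ products with $A$ and returns $\Sigma\in\cD$ with $\|\Sigma\|\le1$, then
\[
|\Expect\tr(\Sigma\,\Xi)|\le C\sqrt{rq}\,\tau^{1/4}.
\]
\end{lemma}

\begin{proof}
We may assume that the queries $v_1,\ldots,v_q$ are orthonormal. Set $K_0=\{0\}$. As a function of the earlier responses, choose a unit vector $x_k\perp K_{k-1}$ such that $v_k\in K_k'=K_{k-1}+\Span(x_k)$. Let $y_k$ be the normalized component of $Av_k$ orthogonal to $K_k'$, and set $K_k=K_k'+\Span(y_k)$. Denote the orthogonal projectors onto $K_k'$ and $K_q$ by $P_k'$ and $P$.

\emph{Step 1: Only the observed space matters.}
Given the first $k$ responses, $A$ has density proportional to $\varrho$ on the affine space of symmetric matrices consistent with them. This follows by induction from Fubini's theorem, since each response is a fixed linear function of $A$ given the earlier ones. In particular, $Av_k\notin K_k'$ almost surely, so $y_k$ is well defined.

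The final affine space is invariant under translation by any symmetric matrix supported on $K_q^\perp$. The derivative of $\varrho$ in such a direction integrates to zero over this space; it is integrable almost surely because $\Expect\|\Xi\|<\infty$. By \eqref{e-score}, $(I-P)\Xi(I-P)$ therefore has conditional mean zero. The conditional law is also invariant under conjugation by $2P-I$, so $P\Xi(I-P)$ has conditional mean zero. Hence
\begin{equation}\label{e-observed}
\Expect\tr(\Sigma\,\Xi)=\Expect\tr(\Sigma P\Xi P).
\end{equation}

\emph{Step 2: The new directions are uniform.}
Write $W=U\Lambda U^T$, with $U$ Haar distributed and independent of $\Lambda$. We reveal $\Lambda$, and in round $k$ we reveal first $U^Tx_k$ and then $y_k$. At every stage, $U$ is Haar distributed subject to the values revealed so far.

Indeed, at the start of round $k$, the earlier responses and the restriction of $U^T$ to $K_{k-1}$ are known. Thus $U^Tx_k$ is uniform on the unit sphere of $(U^TK_{k-1})^\perp$. Once it is revealed, we know $U^TAv_k=b(\Lambda)^{-1}U^Tv_k$, and hence also $U^Ty_k$ and
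\[
\chi_k=P_k'\Xi y_k.
\]
The vector $y_k$ itself is still uniform on the unit sphere of $(K_k')^\perp$. It follows that $G=\sum_ky_k\chi_k^T$ is a sum of martingale differences. Each coordinate of $y_k$ has conditional variance at most $1/(n-2q)\le2/n$, so
\begin{equation}\label{e-mart}
\Expect\|\hat G\|_F^2\le\frac{2r}{n}\sum_{k=1}^q\Expect\|\chi_k\|^2.
\end{equation}

\emph{Step 3: Comparison with the limit model.}
Define $\zeta_k$ by multiplying $U^Tx_k$ by an independent chi variable with $n-2k+2$ degrees of freedom and adding an independent standard Gaussian vector in $U^TK_{k-1}$. Conditionally on $\Lambda$ and the earlier rounds, $\zeta_k$ is standard Gaussian. Thus Lemma~\ref{l-iso} applies.

In \eqref{e-flag}, choose $\varphi_k$ such that $U\Phi\varphi_k=v_k$. Since $U\Phi(\varphi_k/b)=Av_k$, induction shows that this is possible and that $U\Phi$ maps $\cK_k'$ and $\cK_k$ bijectively onto $K_k'$ and $K_k$. Let $\psi_k\in\cK_k$ be a unit vector orthogonal to $\cK_k'$, and put $\delta=n^{-1/5}$.

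On the event of Lemma~\ref{l-iso}, the vector $U\Phi\psi_k\in K_k$ has norm $1+O(\delta)$, and its projection onto $K_k'$ has norm $O(\delta)$. Thus $y_k=\pm U\Phi\psi_k+O(\delta)$, and likewise $x_k=\pm U\Phi e_k+O(\delta)$. For $\varphi\in\cK_q$, we have $\xi\varphi\in\cP^q$ and $\xi(W)U\Phi\varphi=U\Phi(\xi\varphi)$. Lemmas~\ref{l-model} and~\ref{l-iso} now give
\begin{gather*}
\|P_k'\Xi x_k\|+|y_k^T\Xi y_k|\le C\delta,\\
\|\chi_k\|^2\le C(\sqrt\tau+\delta).
\end{gather*}
Outside this event, the left-hand sides are at most $2\|\Xi\|$ and $\|\Xi\|^2$. Since $\Expect\|\Xi\|^4\le C$, this adds at most $Cn^{-1/10}$ to their expectations.

Expanding in the basis $x_1,y_1,\ldots,x_q,y_q$, we have $P\Xi P=G+G^T+R$, where the nuclear norm of $R$ is at most
\[
\sum_{k=1}^q\big(2\|P_k'\Xi x_k\|+|y_k^T\Xi y_k|\big).
\]
As $\|\Sigma\|\le1$ and $\|\Sigma\|_F\le\sqrt n$, equation \eqref{e-observed} yields
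\[
|\Expect\tr(\Sigma\,\Xi)|\le2\sqrt n\,\Expect\|\hat G\|_F+Cqn^{-1/10}.
\]
The claim follows from \eqref{e-mart} and \eqref{e-n}.
\end{proof}

We turn this into an estimation bound using the integration by parts behind the van Trees inequality \cite{gill}. Let $\cD_a=\{D\in\cD:\|D\|\le a\}$.

\begin{lemma}\label{l-est}
There is an absolute constant $c_1\in(0,1)$ with the following property. For every $a>0$, there is a random $D\in\cD_a$, independent of $A$, such that if \eqref{e-n} holds and an algorithm uses $q$ products with $A+D$ to return $\tilde D\in\cD_a$ with
\[
\Expect\|\tilde D-D\|_F^2\le c_1a^2n,
\]
then $q\ge cr/(a^2\sqrt\tau)$.
\end{lemma}

\begin{proof}
Choose $C_1$ such that a GOE matrix of any order has norm at most $C_1/2$ with probability at least $1/2$. Multiply the GOE density of order $r$ by $(1-\|\cdot\|/C_1)_+^2$. The resulting mass is at least $1/8$. The GOE score has mean squared Frobenius norm $r^2(r+1)/4$, and the spectral norm is $1$-Lipschitz in the Frobenius norm. After normalization, the new score therefore has mean squared norm at most $Cr^3$. Let the blocks of $D$ be independent samples from this law, scaled by $a/C_1$. The density $\pi$ of $D$ is Lipschitz and supported on $\cD_a$, and
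\[
\Expect\|\nabla\log\pi(D)\|_F^2\le Cnr^2/a^2.
\]

The pair $(D,A')$ with $A'=A+D$ has density $\pi(D)\varrho(A'-D)$. Fix $A'$ and the random seed, so that $\tilde D$ is fixed, and integrate by parts in $D$. Since $\dim\cD=n(r+1)/2$, averaging gives
\[
\frac{n(r+1)}2=\Expect\tr\Big((\tilde D-D)\big(\nabla\log\pi(D)+\tfrac n2\Xi\big)\Big).
\]
By Cauchy--Schwarz, the first term is at most $C\sqrt{c_1}\,nr$, which is at most $nr/4$ for small $c_1$. For the second term, condition on $D$ and the seed. Products with $A+D$ are then equivalent to products with $A$, so Lemma~\ref{l-key} applies to $\Sigma=(\tilde D-D)/(2a)$. We obtain $nr/4\le Cna\sqrt{rq}\,\tau^{1/4}$, as required.
\end{proof}

\subsection{Lower Bound}

\begin{theorem}\label{t-lower}
There are absolute constants $\epsilon_0,C_2>0$ such that the following holds. Suppose that $m\ge1$ and
\begin{equation}\label{e-regime}
\kappa\ge4,\qquad0<\epsilon\le\epsilon_0,\qquad p\ge(\kappa/\epsilon)^{C_2}.
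\end{equation}
Under Assumptions~\ref{a-spec}--\ref{a-oracle}, any algorithm that returns an $\epsilon$-accurate direction with probability at least $3/5$ on every instance with $p$ layers has cost at least $cQ$.
\end{theorem}

\begin{proof}
We may assume that the cost is at most $\kappa/\epsilon^2$, and we enforce the same query budget on inputs that violate Assumption~\ref{a-spec}. Set
\[
r=\min(m,\lfloor\kappa/4\rfloor),\quad\tau=4r/\kappa,\quad a=\epsilon\sqrt{1800/c_1}.
\]
Choose $\epsilon_0$ such that $a\le1/6$. Let $n$ be the largest multiple of $r$ not exceeding $p$. The remaining $p-n$ layers will be uncoupled, with identity Hessian and zero gradient. With $D$ from Lemma~\ref{l-est} and the all-ones vector $\mathbf1\in\reals^r$, define
\[
H=I+\mathbf1\mathbf1^T\otimes(A+D).
\]
A product with $H$ requires only one product with $A+D$. The matrix acts on $r$ copies of $\reals^n$. We divide each copy into $n/r$ layers according to the blocks of $D$, and every layer in copy $i$ receives $V_l=I_r$ and $g_l=e_i$. The vectors $s_l$ in \eqref{e-step} are then exactly the columns of the diagonal blocks of
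\[
\Gamma=(I+\hat A+D)^{-1}.
\]

Consider the event
\begin{equation}\label{e-good}
\|W\|\le2+\tau/2,\qquad\|\hat A-\omega I\|\le\epsilon.
\end{equation}
For large $C_2$, it fails with probability at most $c_1/16$. To see this, note that \eqref{e-rigid} implies the first inequality. Since $\int b^{-1}d\sigma=\omega$, it also implies $|n^{-1}\tr A-\omega|\le C\tau^{-2}n^{-1/2}\le\epsilon/2$. Given such eigenvalues, concentration on the sphere \cite[Thm.~5.1.4]{vershynin} shows that, for a fixed unit vector $v$,
\[
\Pr\big(|v^TAv-n^{-1}\tr A|>t\big)\le2e^{-cn\tau^2t^2}.
\]
We apply this with $t=\epsilon/(2r)$ to all $e_i$ and $(e_i\pm e_j)/\sqrt2$ with $i\ne j$. A union bound then gives the second inequality in \eqref{e-good}.

On the event \eqref{e-good}, we have $I/6\preceq A\preceq2I/\tau$. Thus $0\preceq A+D\preceq3I/\tau$, and
\[
I\preceq H\preceq(1+3\kappa/4)I\preceq\kappa I.
\]
Moreover, $I/3\preceq\Gamma\preceq I$ and $\|s\|_{\hat H}^2=\tr\Gamma\le n$. An $\epsilon$-accurate direction therefore determines $\Gamma$ to within $\epsilon\sqrt n$ in the Frobenius norm. Project this estimate onto the matrices in $\cD$ with spectrum in $[1/3,1]$, invert it, and subtract $(1+\omega)I$. Inversion is $9$-Lipschitz on this set, so the result is within $10\epsilon\sqrt n$ of $D$.

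Repeat this procedure a constant number of times, and select an estimate that is within $20\epsilon\sqrt n$ of a majority of the estimates (or any estimate if none qualifies). On the event \eqref{e-good}, its error is at most $30\epsilon\sqrt n$, except with probability $c_1/16$. Its projection $\tilde D$ onto $\cD_a$ satisfies
\[
\Expect\|\tilde D-D\|_F^2\le900\epsilon^2n+\frac{c_1}8\,4a^2n=c_1a^2n.
\]
The total number of products is $q\le C\kappa/\epsilon^2$, so \eqref{e-n} holds for large $C_2$. Lemma~\ref{l-est} gives $q\ge c\sqrt{r\kappa}/\epsilon^2$, and $r\ge\min(m,\kappa)/8$ completes the proof.
\end{proof}

Some condition on the depth is necessary, since $mp$ products always determine $s$. The case $m=1$ also settles a basic question about implicit matrices.

\begin{corollary}\label{c-diag}
Under \eqref{e-regime}, estimating the diagonal of a matrix $I\preceq H\preceq\kappa I$ of order $p$ to relative Euclidean error $\epsilon$, with probability at least $2/3$, takes $\Theta(\sqrt\kappa/\epsilon^2)$ products.
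\end{corollary}

\begin{proof}
Take $r=1$ above. On the event \eqref{e-good}, the diagonal has norm at most $3\sqrt p$, so an estimate of it determines $D$ to within $4\epsilon\sqrt p$. The rest of the lower bound is unchanged.

For the upper bound, use \eqref{e-split} with $M=H$ and $m=1$. Let $y\sim\mathcal N(0,Y)$, and let $v$ be an independent random sign vector. Then $y_i^2+v_i(Xv)_i$ has mean $H_{ii}$ and variance at most $2Y_{ii}^2+4\le6H_{ii}^2$. Averaging $O(1/\epsilon^2)$ samples, each of cost $O(\sqrt\kappa)$, suffices.
\end{proof}

\subsection{Access to Individual Layers}

Automatic differentiation can also traverse part of a network, which Assumption~\ref{a-oracle} does not capture. We therefore consider a smooth chain $a_l=F_l(a_{l-1},w_l)$ with fixed $a_0$ and scalar loss $f(w)=a_p$, and we let $H=\nabla^2f(w)$ at a given point $w$. A \emph{local query} specifies a layer $l$, any input $x$ to $F_l$, and vectors $v$ and $\lambda$. It returns
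\[
F_l(x),\quad F_l'(x)v,\quad F_l'(x)^T\lambda,\quad\nabla^2(\lambda^TF_l)(x)v.
\]

\begin{theorem}\label{t-local}
Let Assumption~\ref{a-spec} hold, and suppose that \eqref{e-regime} holds with $\lfloor p/2\rfloor$ in place of $p$. Given $g$ and $V$, computing an $\epsilon$-accurate direction with probability at least $2/3$ takes $\Theta(pQ)$ local queries in the worst case over such chains.
\end{theorem}

\begin{proof}
A product with $H$ takes $p$ local queries in a forward sweep and $2p$ in a backward sweep, so Theorem~\ref{t-upper} gives the upper bound.

For the lower bound, we use additive secret sharing. Take an instance $(H,g,V)$ with $\lfloor p/2\rfloor$ layers, and let $k=\lceil p/2\rceil$. The first $\lfloor p/2\rfloor$ layers of the chain concatenate their parameters into a vector $x$ and accumulate the scalar $g^Tx$. The $j$th remaining layer passes $x$ on and adds $\frac12x^TN_jx+\frac12t_j^2$ to the scalar, where $t_j$ is its own scalar parameter. The last layer outputs only the scalar. If $\sum_jN_j=H$, then the Hessian is $\diag(H,I)$ and the direction at $w=0$ is $(s,0)$.

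Let $G_1,\ldots,G_k$ be independent GOE matrices with average $\bar G$, and let $i$ be an independent uniform index in $\{1,\ldots,k\}$. Compare the two choices
\begin{align}
N_j&=H/k+\vartheta(G_j-\bar G),\label{e-real}\\
N_j&=\mathbf1_{\{j=i\}}H+\vartheta(G_j-\bar G).\label{e-sim}
\end{align}
Given $i$, both are nondegenerate Gaussians on the affine space $\sum_jN_j=H$, with the same covariance. For large $\vartheta$, their total variation distance is at most $1/100$, uniformly over $\|H\|\le\kappa$.

Suppose that an algorithm makes at most $T$ local queries. Under \eqref{e-real}, its run is independent of $i$. It therefore queries the layer containing $N_i$ more than $50T/k$ times with probability at most $1/50$. Run the algorithm under \eqref{e-sim}, and stop it if it exceeds this number. It succeeds with probability at least $2/3-3/100>3/5$. Queries to the other layers do not involve $H$, and a query to this layer takes two products with $H$. Theorem~\ref{t-lower} now gives $100T/k\ge cQ$.
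\end{proof}

\section{Conclusions and Future Work}

For positive definite Hessians, the $mp$ products used to compute AdaSub's layerwise direction can be replaced by $O(Q)$ products if a relative error $\epsilon$ is acceptable. In the regime \eqref{e-regime}, no further improvement is possible beyond a constant factor. The block-diagonal approximation then raises the worst-case cost above that of an equally accurate full Newton direction.

These results concern the cost of reproducing the direction, not the progress that an optimizer makes with it, and we have not tested Algorithm~\ref{alg} numerically. We have not optimized the exponent in \eqref{e-regime}, so the complexity at moderate depth remains open. The chains in Theorem~\ref{t-local} have large local curvatures that cancel. It would be useful to know whether the same bound holds for well-scaled layers or for standard architectures.

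\end{document}
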